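# A Tight Lower Bound On (min, max, +) Circuits For Timing Driven Minimum Cost Layer Assignment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu, Li and Alpert approximate minimum cost layer assignment within a factor of $1+\epsilon$ in $O(mn^2/\epsilon)$ time, where $n$ is the tree size and $m$ is the number of layers. Their scheme rests on an oracle which rounds the wire costs and then combines delays by minimum, maximum and addition.

This paper proves that no circuit over these three operations does better in the worst case. The circuit may be designed for the given tree, costs and budget, and only its additions are counted. It must work for every nonnegative delay table. For every $m\ge2$ and every $n$ divisible by 12, an explicit net with $n$ stages forces $(m-1)n^2/(144\epsilon)$ additions whenever $n2^{-n/12}\le\epsilon\le n/12$. A second construction uses a two-pin net in which more expensive layers are never slower. It forces $\Omega(mn^2/(\epsilon\log^5(1/\epsilon)))$ additions when $m\ge4$ and $2^{-cn}\le\epsilon\le(mn)^{-C}$, for absolute constants $c,C>0$. Both bounds are unconditional. They do not cover algorithms which subtract delays or use arbitrary branching on them.

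**Keywords:** Layer Assignment, Lower Bound, Oracle, Dynamic Programming, Tropical Circuit

## 1. INTRODUCTION

Thick metal speeds up long wires, but a chip has little of it. A physical synthesis tool therefore has to choose a layer for each stage of a buffered net so that timing is met at small wire cost. The problem is NP-complete [2]. The scheme in [1] follows the rounding and oracle approach of [3, 4]. Its dynamic program runs in $O(mnW)$ time for an integer budget $W$, and its oracle runs in $O(mn^2/\epsilon)$ time.

The second factor of $n$ looks wasteful. It appears because every stage may incur a rounding error, so the cost grid is made $n$ times finer than the accuracy requires. One might hope to remove it with nonuniform grids, another processing order, or several roundings whose errors fall in different places. On two-pin nets the problem is minimum cost multiple-choice knapsack, and there the dependence on $n$ can indeed be made nearly linear at the price of a factor $1/\epsilon^2$ [5]. Restricted shortest paths also have a near-linear approximation when both criteria are relaxed [6].

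Lower bounds for such schemes have usually assumed that $(\min,+)$-convolution needs quadratic time [7], and this hypothesis has been refuted [8]. Unconditional bounds are known for restricted forms of dynamic programming. The closest work is by Jukna [9], who studies knapsack programs that take one item at a time. He shows that about $nW$ subproblems are needed for the exact problem, and he also bounds the number needed to approximate its value. Jukna and Seiwert [10] treat approximation of the optimal value by $(\min,+)$ circuits and by $(\max,+)$ circuits.

These results do not apply to the oracle of [1]. That oracle relaxes the budget while keeping the delay constraint exact. It also uses minimum and maximum together, and allowing both can shrink a circuit exponentially [11].

This paper determines the worst-case complexity of the oracle among $(\min,\max,+)$ circuits which are correct on all nonnegative delay tables. The results are as follows.

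- For $m\ge2$ and $n$ divisible by 12, one explicit net with $n$ stages requires $(m-1)n^2/(144\epsilon)$ additions whenever $n2^{-n/12}\le\epsilon\le n/12$. This matches [1] up to a constant factor, including for the coarse queries with $\epsilon>1$ used in its search.
- On the same net, every integer budget $1\le W<2^{n/12}$ requires $\Omega(mnW)$ additions, even if the budget may be exceeded by $n/12$. The exact bound of [1] thus survives an additive error linear in $n$.
- For $m\ge4$ and $2^{-cn}\le\epsilon\le(mn)^{-C}$, a two-pin net requires $\Omega(mn^2/(\epsilon\log^5(1/\epsilon)))$ additions. Here the circuit need only be correct when more expensive layers are never slower.

## 2. PRELIMINARIES

A *stage* is a maximal buffer-free subtree of the net, called a subtree under layer assignment in [1]. Its terminals are buffers or sinks, and all of its wires use one layer. From now on $n$ is the number of stages. The nets in our lower bounds have at most $2n+1$ nodes. Write $[n]=\{1,\dots,n\}$.

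Stage $i$ costs $w_{i,l}\ge0$ on layer $l\in[m]$. For an assignment $x\in[m]^n$ and a set $U$ of stages, let $w(x,U)=\sum_{i\in U}w_{i,x_i}$ and $w(x)=w(x,[n])$.

As in [1], delays are given in a *table*, with one *entry* for each stage, terminal of that stage, and layer. Required arrival times are absorbed as nonnegative offsets in the entries of the sinks. Let $\tau(x,z)$ be the largest driver-to-sink delay of $x$ under the table $z$, and let

$$D_B(z)=\min\{\tau(x,z): w(x)\le B\}.$$

Only budgets which admit some assignment are considered.

A *circuit* is a directed acyclic graph whose sources are entries or real constants. Every other node computes the minimum, maximum or sum of two arguments. The circuit may depend in any way on the tree, the costs and the budgets.

**Layer Assignment Oracle:** Given budgets $W\le W'$, a $(W,W')$-oracle is a circuit whose output $F$ satisfies, for every nonnegative table $z$,

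$$D_{W'}(z)\le F(z)\le D_W(z). \tag{1}$$

Condition (1) says exactly that comparing $F$ with the timing target gives a valid answer for every target. If $F$ meets the target, some assignment of cost at most $W'$ does. Otherwise no assignment of cost at most $W$ does.

Only additions are counted, so sorting and merging are free. The dynamic program of [1], with signs reversed, is such a circuit. For integer costs it stores, at each buffer, the least downstream delay for each budget $0,\dots,W$. It adds one entry per layer to each stored value, and all its other steps evaluate expressions in minimum and maximum. For $W'=(1+\epsilon)W$, it first rounds the costs down to multiples of $\epsilon W/n$. This gives Lemma 1.

**Lemma 1** [1]**:** For integer costs and integer $W$, every net has a $(W,W)$-oracle with at most $mn(W+1)$ additions. For arbitrary costs and $W,\epsilon>0$, it has a $(W,(1+\epsilon)W)$-oracle with at most $mn(n/\epsilon+1)$ additions.

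Two kinds of nets are used. In a *chain*, or two-pin net, stage $n$ is at the driver, stage $i$ drives stage $i-1$, and stage 1 drives the sink. The entries are $d_{i,l}$. A chain table is *ordered* if $d_{i,1}\ge\dots\ge d_{i,m}$ for all $i$.

A *comb* is a chain in which every stage also drives a side sink, with entries $s_{i,l}$. Its delay is

$$\tau(x,z)=\max\Big\{\sum_{i=1}^n d_{i,x_i},\ \max_{j\in[n]}\Big(s_{j,x_j}+\sum_{i>j}d_{i,x_i}\Big)\Big\}.$$

Every nonnegative table of these nets is an Elmore delay table when resistances are specified per edge and layer. Take unit terminal capacitances and zero wire capacitances and driving resistances. Each entry is then the resistance of one edge.

## 3. THE PROOF FLOW

A general circuit does not say what its intermediate values cost. The first step is to recover this information. We evaluate the circuit on a test table in which delay is the negative of cost, and label each node by the negative of its value. These labels behave like rounded-up costs. Every assignment within budget follows a path through the circuit, and its total rounding error on that path is at most $W'-W$.

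The second step is to show that small error requires many additions. In a comb, the side sinks prevent the circuit from working far out of order, and a potential function shows that errors accumulate. In a chain the order is free, and a counting argument over cuts replaces the potential function.

## 4. LABELING AN ARBITRARY CIRCUIT

### 4.1 Types

We first arrange that every node accounts for a definite set of stages. The argument adapts the envelope idea of Jerrum and Snir [12] and the removal of constants in [10].

Give $d_{i,l}$ the *type* $\{i\}$, and give $s_{i,l}$ the type $[i]$. The types on every driver-to-sink path partition $[n]$. Fix positive reals $\lambda_1,\dots,\lambda_n$ which are linearly independent over the rationals. For any real table $z$, let $z^t$ be obtained by adding $t\sum_{i\in U}\lambda_i$ to each entry of type $U$. Then $z^t$ is nonnegative for large $t$, and

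$$D_B(z^t)=D_B(z)+t\sum_i\lambda_i .$$

Assign a vector $a_g\in\mathbb Z_{\ge0}^n$ to each node $g$ of an oracle. A constant gets zero, an entry gets the indicator of its type, and an addition gets the sum of the vectors of its arguments. A minimum gets the argument vector with the smaller inner product with $\lambda$, and a maximum gets the one with the larger. If the two arguments of a minimum or maximum have different vectors, replace the node by the selected argument. Call the resulting circuit $F'$.

Fix $z$. By induction, for all large $t$, the value of $g$ at $z^t$ is $t\langle a_g,\lambda\rangle$ plus the value of the corresponding node of $F'$ at $z$. Applying (1) at $z^t$ shows that the output vector is $(1,\dots,1)$ and that $F'$ satisfies (1) at $z$.

Delete the nodes which do not feed the output. Vectors never decrease along a wire of $F'$, so each remaining vector is the indicator of a set $U(g)$, the type of $g$.

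Next replace every constant by zero. The new output is $\lim_{t\to\infty}F'(tz)/t$, which satisfies (1) because $D_B(tz)=tD_B(z)$. Nodes of empty type are now identically zero. They feed nodes of nonempty type only through additions, which can be bypassed.

The shifts and scalings above preserve ordered tables. By taking limits, (1) also extends to tables containing $+\infty$. This establishes Lemma 2.

**Lemma 2:** An oracle for a chain or comb can be replaced, without increasing its number of additions, by one with the following properties.

1. It has no constants, and its output has type $[n]$.
2. A minimum or maximum has the same type as both of its arguments.
3. The type of an addition is the disjoint union of the nonempty types of its arguments.
4. It satisfies (1) on all tables with entries in $\mathbb R\cup\{+\infty\}$.

If the original circuit is an oracle only on ordered chain tables, the same holds with property 4 restricted to ordered tables.

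All oracles below are taken in this form.

### 4.2 Traces

For an assignment $x$, certain entries are called *available*. In a comb they are $d_{i,x_i}$ and $s_{i,x_i}$. In a chain they are the $d_{i,l}$ with $l\ge x_i$.

An entry *accepts* $x$ if it is available. A minimum accepts $x$ if either argument does. A maximum or addition accepts $x$ if both arguments do.

Put 0 in the available entries and $+\infty$ in the others. For a chain this table is ordered. The finite nodes are exactly those which accept $x$. Hence, by (1), the output accepts every $x$ with $w(x)\le W$.

Now fix a test table $z$ and nonnegative numbers $c_1,\dots,c_n$. Define the *label* and the *excess* of a node by

$$\phi(g)=-g(z),\qquad e(g)=\phi(g)-\sum_{i\in U(g)}c_i .$$

By Lemma 2, the excess of a minimum is the larger of the excesses of its arguments. The excess of a maximum is the smaller, and that of an addition is the sum. By induction, an accepting node has nonnegative excess whenever all available entries feeding it do.

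Suppose all available entries have nonnegative excess, and descend from an accepting output in the manner of [13]. At a minimum, move to an accepting argument. At a maximum, move to an argument of smallest excess. At an addition, move to either argument. No step increases the excess. Since the types only shrink, no step increases the label either. The resulting path to an entry is called a *trace* of $x$. Lemma 3 summarizes this.

**Lemma 3:** (a) If $g$ accepts $x$ and every available entry feeding $g$ has nonnegative excess, then $e(g)\ge0$.

(b) If $w(x)\le W$ and all available entries have nonnegative excess, then $x$ has a trace, with any prescribed choices at additions. Its nodes accept $x$ and have nonnegative excess. Excess and label are nonincreasing from the output downward. Both arguments of each addition on it accept $x$.

## 5. THE TIGHT BOUND FOR COMBS

### 5.1 Motivation

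A side sink can rule out a layer of its stage. Consider a node which uses the main entries of a stage but has not seen its side entries. Such a node may rely on a layer which is ruled out. We rule out layers at random and make those layers attractive in the test table. A node which runs ahead of the side sinks then rarely has a usable label.

### 5.2 The Net

Let $n$ be divisible by 12, and put $K=n/12$ and $N=n/6$. Divide the stages into $n/3=2K+N$ *cells*. Cell $t$ consists of two *twins*, stages $3t-2$ and $3t-1$, and a *probe*, stage $3t$.

Every layer of a probe costs zero. A twin costs zero on layer 1 and $u_t$ on every other layer, where the sequence $u_1,u_2,\dots$ is

$$1,2,4,\dots,2^{K-1},\quad \underbrace{1,\dots,1}_{N},\quad 1,2,4,\dots,2^{K-1}.$$

Fix an integer $1\le W<2^K$, a real $\Delta\ge0$, and a $(W,W+\Delta)$-oracle with $G$ additions.

Choose a random set $R_i$ of layers for each stage. For a probe, $R_i$ is a single uniformly random layer. In each pair of twins, one is chosen uniformly to be *free* and gets $\{1,2\}$, while the other gets $\{1\}$. All these choices are independent.

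An assignment, or a partial assignment, is *allowed* if it uses only layers in the sets $R_i$. For every $R$, allowed assignments correspond to bit strings $b_1\dots b_{n/3}$, with cell $t$ costing $b_tu_t$.

Let $L$ exceed $W+\Delta$ and all the costs. The test table for $R$ is

$$(d_{i,l},s_{i,l})=\begin{cases}(-w_{i,l},\,-nL)& l\in R_i,\\ (-L,\,+\infty)& l\notin R_i.\end{cases}$$

An assignment which is not allowed has infinite delay. An allowed assignment $x$ has delay at least $-w(x)$. Thus (1) shows that the output has label at most $W+\Delta$.

Given $x$, take $c_i=w_{i,x_i}$ if $x_i\in R_i$, and $c_i=L$ otherwise. Then every available $d_{i,x_i}$ has excess zero. An available $s_{i,x_i}$ has nonnegative excess whenever $x_i\in R_i$.

### 5.3 From Additions To Checkpoints

Let $x$ be allowed with $w(x)\le W$. Fix a trace of $x$ which, at each addition, follows the argument whose type contains stage 1. It cannot end at a side entry, whose label is $nL>W+\Delta$. Hence it ends at $d_{1,x_1}$.

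Say that an addition *completes cell $t$* if its type contains $[3t]$ but the type of neither argument does. Let $g_t$ be the last node of the trace whose type contains $[3t]$. This node completes cell $t$: the next node does not contain $[3t]$, and the other argument does not contain stage 1.

Define the *checkpoint*

$$\psi_t(x)=w(x,[3t])+e(g_t)=\phi(g_t)-w\big(x,U(g_t)\setminus[3t]\big). \tag{2}$$

By Lemma 3, $0\le e(g_t)\le e(g_{t+1})\le W+\Delta-w(x)$. Therefore

$$w(x,[3t])\le\psi_t(x)\le w(x,[3t])+W+\Delta-w(x), \tag{3}$$

$$\psi_{t+1}(x)\ge\psi_t(x)+b_{t+1}u_{t+1}. \tag{4}$$

Let $\Psi_t$ be the set of values $\psi_t(x)$ over all allowed $x$ with $w(x)\le W$. We show that these sets are small for some $R$.

Fix an addition $g$ which completes cell $t$, and put $I=U(g)\setminus[3t-1]$. No entry $s_{i,l}$ with $i\ge3t$ feeds $g$, since its type would put $[3t]$ inside the type of an argument.

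Let $\mathcal C$ be the set of restrictions to $I$ of those assignments $x$ which are accepted by $g$ and satisfy $x_i\in R_i$ for all $i<3t$. This set depends only on $R_1,\dots,R_{3t-1}$. Lemma 3(a) applies to each such $x$. If $x_i\notin R_i$ for some $i\in I$, it gives $\phi(g)\ge L$, and then $g$ lies on no trace.

Thus $g$ contributes to $\Psi_t$ only if every member of $\mathcal C$ is allowed. By (2), it then contributes at most $|\mathcal C|$ values.

Condition on $R_1,\dots,R_{3t-1}$. Split $I$ into blocks by intersecting it with the probes and the twin pairs. Let $\mathcal C_J$ be the projection of $\mathcal C$ to block $J$. The contribution of $g$ is at most

$$\prod_J |\mathcal C_J|\cdot\mathbf 1[\text{every member of }\mathcal C_J\text{ is allowed}].$$

The factors are independent, and their expectations are bounded as follows.

- For a probe, $\mathcal C_J$ must consist of the one random layer. The expectation is at most $1/m$.
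- For twins, the factor is zero if $|\mathcal C_J|>2$ and at most one if $|\mathcal C_J|\le1$. If $|\mathcal C_J|=2$, the two members differ at a stage which must be the free twin. This has probability at most $1/2$. In every case the expectation is at most one.

The expected contribution of $g$ to $\Psi_t$ is therefore at most $m^{-r}$, where $r\ge1$ is the number of probes in $I$. Different cells completed by the same $g$ give different values of $r$. Its expected contribution to all the sets together is thus at most $\sum_{r\ge1}m^{-r}=1/(m-1)$. Summing over additions proves Lemma 4.

**Lemma 4:** For some choice of $R$, $\ \sum_t|\Psi_t|\le G/(m-1)$.

### 5.4 Accumulation Of Rounding Errors

Fix any $R$. We now show that the sets $\Psi_t$ must be large. The potential function below is adapted from Wang's lower bound for deterministic approximate counting [14].

Let $K\le t\le K+N$, and let $b=b_1\dots b_t$ be a prefix of cost $a(b)\le W$. Define its greedy rounding $\gamma(b)$ recursively. For $t=K$, it is the least element of $\Psi_K$ which is at least $a(b)$. For $t>K$, it is the least element of $\Psi_t$ which is at least $\gamma(b_1\dots b_{t-1})+b_t$.

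Using the last $K$ cells, extend $b$ to an allowed assignment $x$ of cost exactly $W$. Induction along the prefixes of $x$, using (3) and (4), shows that $\gamma(b)$ exists and that

$$a(b)\le\gamma(b)\le\psi_t(x)\le a(b)+\Delta .$$

For $a=0,\dots,W$, let $\Gamma_t(a)$ be the largest $\gamma(b)$ over prefixes of length $t$ and cost at most $a$. The first $K$ cells can realize cost exactly $a$, so

$$a\le\Gamma_t(a)\le a+\Delta. \tag{5}$$

For $t<K+N$, appending a zero or a one gives

$$\Gamma_{t+1}(a)\ge\Gamma_t(a),\qquad \Gamma_{t+1}(a)\ge\Gamma_t(a-1)+1\quad(a\ge1).$$

The function $\Gamma_t$ is nondecreasing and takes its values in $\Psi_t$. Hence $\Gamma_t(a-1)=\Gamma_t(a)$ for at least $W+1-|\Psi_t|$ values of $a$. Each such value increases by at least one in the next cell, so

$$\sum_a\Gamma_{t+1}(a)-\sum_a\Gamma_t(a)\ge W+1-|\Psi_t|.$$

Sum this over $t=K,\dots,K+N-1$. By (5), the left side totals at most $(W+1)\Delta$. This proves Lemma 5.

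**Lemma 5:** For every choice of $R$, $\ \sum_t|\Psi_t|\ge(W+1)(N-\Delta)$.

### 5.5 The Bound

Lemmas 4 and 5 give $G\ge(m-1)(W+1)(n/6-\Delta)$. For $n2^{-n/12}\le\epsilon\le n/12$, take $W=\lfloor n/(12\epsilon)\rfloor$. Then $1\le W<2^K$, $\epsilon W\le n/12$ and $W+1\ge n/(12\epsilon)$. The main result follows.

**Theorem 1:** Let $m\ge2$, and let $n$ be a positive multiple of 12. On the comb of Section 5.2, for every integer $1\le W<2^{n/12}$ and every $\Delta\ge0$, each $(W,W+\Delta)$-oracle has at least

$$(m-1)(W+1)(n/6-\Delta)$$

additions. In particular, if $n2^{-n/12}\le\epsilon\le n/12$ and $W=\lfloor n/(12\epsilon)\rfloor$, each $(W,(1+\epsilon)W)$-oracle has at least $(m-1)n^2/(144\epsilon)$ additions.

Zero costs and equal costs are not essential when $\epsilon\le1$ and $n\ge24$. Add $l/(2mn)$ to every $w_{i,l}$ and use the budget $W+1/2$. The costs become positive and strictly increasing in the layer. A $(1+\epsilon)$-relaxed oracle for them is a $(W,W+n/12+1)$-oracle for the original costs, so at most a factor of two is lost.

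## 6. TWO-PIN NETS WITH ORDERED LAYERS

### 6.1 Motivation

Theorem 1 uses side sinks, and it uses tables in which a layer helps one terminal while hurting another. This section removes both features when $\epsilon$ is small.

Three kinds of costs are used. Rare large costs spread partial sums over almost the whole budget. Frequent medium costs make it unprofitable to combine two large groups of stages. Small costs force the circuit to count.

Throughout this section $m\ge4$, $n$ is sufficiently large, and $2^{-cn}\le\epsilon\le(mn)^{-C}$. The absolute constant $c$ is sufficiently small, and $C$ is sufficiently large.

### 6.2 The Costs

Put

$$h=m-3,\qquad r=\lceil600\ln(mn)\rceil,\qquad k=2r,\qquad P=2\cdot3^rn^2,$$

and let $\kappa=1-\cos(\pi/50)$ and $C_1=40/\kappa$. Let $p$ be the largest prime for which $V=30C_1p\ln p$ satisfies $2V\le n/(40\epsilon)$. By Bertrand's postulate,

$$p\ln p=\Theta(n/\epsilon),\qquad \ln p=\Theta(\log(1/\epsilon)).$$

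The range of $\epsilon$ ensures that $p\ge n^2hP$ and that $q=C_1(\ln p)/n\le1/100$. In particular, $\ln p<n/800$.

In every stage, layers $1,\dots,h+1$ cost $0,\dots,h$. In stage $i$, layer $m-1$ costs $nh\,a_i$ and layer $m$ costs $v_i$, where $a_i\in[P]$ and $p\le v_i<2p$ are integers chosen below. The costs are strictly increasing in the layer.

Draw a random *reference assignment* $y$, independently in each stage. A stage is *large* (layer $m$) with probability $q$ and *medium* (layer $m-1$) with probability $1/100$. Otherwise it is *small* and gets a uniform layer in $[h]$. Let $Z$ be the set of small stages. We need the partial sums $w(y,S)$ to be well spread for every set $S$.

*Medium costs.* Choose the $a_i$ independently and uniformly. We claim that, with positive probability, every $k$ indices include $r$ indices whose $a_i$ have distinct subset sums.

Otherwise, take a maximal subset with distinct subset sums inside an offending set. Every other $a_i$ of that set is a combination of its members with coefficients $0,\pm1$. Hence there are two disjoint sets of $r$ indices such that each number of the second is such a combination of those of the first. This has probability at most $n^{2r}(3^r/P)^r<1$. Fix a choice satisfying the claim.

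Let $|S|\ge k$, take such a subset $S_0\subseteq S$ of size $r$, and condition on $y$ outside $S_0$. The small stages of $S_0$ contribute less than $nh$ in total. Thus the value of $w(y,S)$, together with the set of large stages in $S_0$, determines the set of medium stages in $S_0$. Any given value therefore has probability at most

$$\sum_{j}\binom rj q^j(0.99-q)^{r-j}=0.99^r\le(mn)^{-6}.$$

*Large costs.* Let $\omega$ be a primitive $p$-th root of unity. For $1\le\xi<p$, let $\chi_i(\xi)$ be the expectation of $\omega^{\xi w_{i,y_i}}$ given that stage $i$ is not large. Choose the $v_i$ independently and uniformly.

The angle between $\omega^{\xi v_i}$ and $\chi_i(\xi)$ is below $\pi/50$ with probability at most $1/50+1/p\le1/40$. If $\chi_i(\xi)=0$, any fixed direction may be used. By Hoeffding's inequality, this happens for more than $n/20$ stages with probability at most $e^{-n/800}$. Since $pe^{-n/800}<1$, we can fix the $v_i$ so that there are at most $n/20$ such stages for every $\xi$.

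For every other stage,

$$|q\omega^{\xi v_i}+(1-q)\chi_i(\xi)|^2\le1-2q(1-q)\kappa\le e^{-\kappa q}.$$

If $|S|\ge n/10$, it follows that $|\mathbb E\,\omega^{\xi w(y,S)}|\le e^{-\kappa qn/40}=1/p$. By Fourier inversion, each residue of $w(y,S)$ modulo $p$ has probability at most $2/p$.

*Small costs.* Condition on which stages are large, medium and small, and on all layers except that of one small stage of $S$. Then $w(y,S)$ is uniform on $h$ values. The three estimates give Lemma 6.

**Lemma 6:** For every integer $a$ and every set $S$ of stages:

1. $\Pr[w(y,S)=a]\le2/p$ if $|S|\ge n/10$.
2. $\Pr[w(y,S)=a]\le(mn)^{-6}$ if $|S|\ge k$.
3. $\Pr[w(y,S)=a\text{ and }S\cap Z\ne\emptyset]\le1/h$.

It remains to choose the budget. We have $\mathbb E\,w(y)\le n^2hP+2pqn\le V/10$ and $\mathbb E(n-|Z|)\le n/50$. By Markov's inequality, with probability at least $1/2$ both $w(y)\le V$ and $|Z|\ge0.95n$. Hence, for some integer $W_0\le V$, the event

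$$\mathcal E=\{w(y)=W_0,\ |Z|\ge0.95n\}$$

has probability at least $1/(4V)$. Set $W=W_0+\lfloor n/40\rfloor$. Since $W\le2V$, we have $(1+\epsilon)W\le W_0+n/20$.

### 6.3 Live Additions

Fix a $(W,(1+\epsilon)W)$-oracle on ordered tables with $G$ additions. Use the ordered test table $d_{i,l}=-w_{i,l}$, and take $c_i=w_{i,x_i}$ for an assignment $x$. All available entries have nonnegative excess. The labels are integers which do not depend on $y$, and the output has label at most $W_0+n/20$.

For an addition $g$, call an argument of largest type $g'$ and the other argument $g''$. Write $S=U(g')$, $T=U(g'')$ and $Q=[n]\setminus(S\cup T)$. Call $g$ *live* for $y$ if $|S|\ge n/10$, $|Q|\ge n/10$, $T\cap Z\ne\emptyset$, and

$$0\le\phi(g')-w(y,S)\le n,\qquad 0\le\phi(g'')-w(y,T)<|T|.$$

These conditions leave at most $(n+1)|T|$ values for the pair $(w(y,S),w(y,T))$. On $\mathcal E$, the pair determines $w(y,Q)$. The three sets are disjoint, so independence and Lemma 6 give

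$$\Pr[\mathcal E\text{ and }g\text{ is live}]\le\begin{cases}8n^2(mn)^{-6}/p^2&|T|\ge k,\\ 8nk/(hp^2)&|T|<k.\end{cases} \tag{6}$$

Call $y$ *good* if $\mathcal E$ holds and every live addition has $|T|<k$. We show that a good $y$ has many live additions, by a version of the length-width argument of Moore and Shannon [15].

Fix a good $y$, and give each node the integer

$$\rho(g)=w(y,U(g))+|U(g)\cap Z|-\phi(g).$$

For an addition, $\rho(g)=\rho(g')+\rho(g'')$. Say that it *crosses* $\theta$ if $\rho(g')<\theta\le\rho(g)$.

Take any $M\subseteq Z$ with $|M|\le\lfloor n/40\rfloor$, and obtain $x$ from $y$ by raising each stage of $M$ by one layer. Then $w(x)=W_0+|M|\le W$, and every node satisfies

$$\rho(g)=|(U(g)\cap Z)\setminus M|-e(g). \tag{7}$$

Take a trace of $x$ which follows $g'$ at every addition. On it, $0\le e(g)\le n/20-|M|$. Together with $|Z|\ge0.95n$, this gives

$$|U(g)|-n/10\le\rho(g)\le|U(g)|. \tag{8}$$

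Let $\theta$ be an integer in $(n/5,\,3n/10]$. By (8), $\rho$ starts at or above $\theta$ and ends below it. It cannot decrease when the trace leaves a minimum or a maximum. Some addition $g$ on the trace therefore crosses $\theta$. This addition is live, for the following reasons.

- By (8), $|U(g)|\ge\theta$, so $|S|\ge n/10$. Also $|S|<\theta+n/10\le0.4n$, so $|Q|\ge n-2|S|\ge n/10$.
- The node $g''$ accepts $x$ and has $\rho(g'')\ge1$. By (7) and Lemma 3(a), $T\cap Z$ contains a stage outside $M$.
- We have $\phi(g')-w(y,S)=e(g')+|S\cap M|$, which lies in $[0,n/20]$.
- We have $\phi(g'')-w(y,T)=e(g'')+|T\cap M|\ge0$. The same quantity equals $|T\cap Z|-\rho(g'')<|T|$.

Let $M_\theta$ be the union of $T\cap Z$ over all live additions which cross $\theta$. If $|M_\theta|\le\lfloor n/40\rfloor$, the choice $M=M_\theta$ contradicts the second item. Hence more than $n/(40k)$ live additions cross $\theta$.

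A live addition has $\rho(g'')\le|T|<k$, so it crosses fewer than $k$ integers. There are at least $\lfloor n/10\rfloor$ choices of $\theta$. This proves Lemma 7.

**Lemma 7:** A good reference assignment has at least $\lfloor n/10\rfloor\, n/(40k^2)$ live additions.

### 6.4 The Bound

If $G>mnp$, then already $G=\Omega(mn^2/(\epsilon\log(1/\epsilon)))$. Otherwise, by (6), the probability that $\mathcal E$ holds but $y$ is not good is at most $8/(n^3p)$. For large $n$ this is at most $1/(8V)$, because $\ln p<n$. Thus $y$ is good with probability at least $1/(8V)$.

Count the live additions on this event in two ways, using (6) and Lemma 7:

$$G\cdot\frac{8nk}{hp^2}\ \ge\ \frac1{8V}\cdot\frac{\lfloor n/10\rfloor\, n}{40k^2}.$$

Hence $G=\Omega(hnp/(k^3\ln p))$. Substituting $h\ge m/4$, $p\ln p=\Theta(n/\epsilon)$ and $k,\ln p=O(\log(1/\epsilon))$ gives Theorem 2.

**Theorem 2:** There are absolute constants $c,C>0$ such that the following holds for $m\ge4$, all sufficiently large $n$, and $2^{-cn}\le\epsilon\le(mn)^{-C}$. There is a two-pin net with $n$ stages, integer costs strictly increasing in the layer, and a budget $W$, for which every $(W,(1+\epsilon)W)$-oracle has

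$$\Omega\!\left(\frac{mn^2}{\epsilon\log^5(1/\epsilon)}\right)$$

additions. This holds even if the oracle is required to be correct only on ordered tables.

## 7. COMPARISON WITH UPPER BOUNDS

Table 1 compares the lower bounds with Lemma 1.

**Table 1: Worst-case number of additions in a $(\min,\max,+)$ oracle, in the parameter ranges of the cited theorems.**

| Nets and tables | Relaxed budget | Upper bound [1] | Lower bound |
|---|---|---|---|
| Trees, all tables, integer costs | $W$ to $W+n/12$ | $O(mnW)$ | $\Omega(mnW)$, Theorem 1 |
| Trees, all tables | $(1+\epsilon)W$ | $O(mn^2/\epsilon)$ | $\Omega(mn^2/\epsilon)$, Theorem 1 |
| Chains, ordered tables | $(1+\epsilon)W$ | $O(mn^2/\epsilon)$ | $\Omega(mn^2/(\epsilon\log^5(1/\epsilon)))$, Theorem 2 |

Three points about the scope of these bounds should be noted.

- **Some restriction on $\epsilon$ is necessary in Theorem 2.** For $\epsilon\le1$, process a chain along a balanced binary tree, as in standard divide and conquer schemes (compare [5]). Raise each cost to at least $\epsilon W/(4n)$. At every tree node, round costs up to powers of $1+\epsilon/(8\lceil\log_2 2n\rceil)$ and discard those above $2W$. Each node keeps $O(\epsilon^{-1}\log^2(n/\epsilon))$ values, giving an oracle with $O(n\epsilon^{-2}\log^4(n/\epsilon))$ additions. For constant $\epsilon$, chains thus need only $n\log^{O(1)}n$ additions, while the comb needs $\Omega(mn^2)$.
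- **The Boolean reduction of [10] cannot give Theorem 1.** For $m=2$ and $W=2^{n/12}-1$, the theorem gives $2^{\Omega(n)}$ additions for a function of $4n$ entries. Deciding whether the finite entries admit an assignment within budget reduces to a weighted threshold function, which has polynomial-size monotone circuits [16].
- **The bounds concern oracles in the sense of (1).** They do not cover subtraction, arbitrary branching on delays, or circuits which only report on which side of a given target the delay lies. They also do not cover circuits which are correct only for tables generated by uniform per-unit-length parasitics. Theorem 2 does not address $m=2$ or $m=3$.

## 8. CONCLUSION

Among $(\min,\max,+)$ circuits which work for all nonnegative delay tables, the rounding oracle of Hu, Li and Alpert uses the optimal worst-case number of additions up to a constant factor. This holds for every $m\ge2$, for $n$ divisible by 12 and $n2^{-n/12}\le\epsilon\le n/12$. For at least four layers and the smaller range of $\epsilon$ in Theorem 2, the oracle remains optimal up to a factor polylogarithmic in $1/\epsilon$ on two-pin nets with ordered layers. Changing the cost grid or the processing order therefore cannot remove the second factor of $n$. An oracle which removes it on all trees must use the delays in some other way, or exploit additional structure in the delay table.
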